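# Smaller Extended Formulations for Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-vertex cover polytope of a graph is the convex hull of its vertex covers with exactly $k$ vertices. For $n$-vertex graphs, Buchanan gave extended formulations of size $O(1.47^k+kn)$. We prove that formulations of size $O(1.3^k+n\log k)$ exist for every graph and every $k\ge 2$. The new base is also smaller than the base $1.3803$ of the algorithm of Mölle, Richter and Rossmanith for counting vertex covers. The proof distributes the solutions among randomly chosen, overlapping subproblems of small treewidth.

*Keywords:* extended formulation, vertex cover, fixed-parameter tractable, treewidth, randomized branching, measure and conquer

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, and write $x^C$ for the characteristic vector of $C\subseteq V$. We study the polytope

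$$\mathrm{VC}_k(G):=\mathrm{conv}\{x^C \mid C \text{ is a vertex cover of } G,\ |C|=k\}.$$

An extended formulation for it is a single linear system over which one can find a cheapest vertex cover of size $k$ for any vertex costs. Buchanan [4] showed that $O(1.47^k+kn)$ inequalities suffice. He suggested that smaller formulations exist, and asked whether size $2^{o(k)}n^{O(1)}$ can be ruled out.

The second point is now settled. Pelleriti and Pokutta [21] proved that some stable set polytopes need $2^{\Omega(n)}$ inequalities, and as observed in [4], this excludes size $2^{o(k)}n^{O(1)}$ for $\mathrm{VC}_k(G)$. The dependence on $k$ is therefore exponential, and what remains is to find its base.

### 1.1. Our contributions

We show that $\mathrm{VC}_k(G)$ has an extended formulation of size $O(1.3^k+n\log k)$ for every graph $G$ and every $k\ge2$ (Theorem 4). This improves both terms of Buchanan's bound. The proof is probabilistic, and we claim only that the formulations exist.

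The main step is the new base. Buchanan's formulation partitions the solutions by a search tree. A convex hull is unaffected when the pieces overlap, and we use this freedom as follows. Let $d(v)$ denote the degree of $v$, and let $c=1.2997$.

- If $k<\sum_v(1-c^{-d(v)})$, then every solution omits many vertices. We can afford to guess an omitted vertex at random and put its neighbors in the cover, with no complementary branch (Section 2).
- Otherwise $k$ is large compared with the graph. We can then afford a decomposition whose cost depends only on the degrees (Section 3).

The term $n\log k$ comes from a routine combination of Buss's kernel with sorting networks (Section 4).

### 1.2. Preliminaries and related work

Logarithms have base two. We write $N_G(v)$ for the neighborhood of $v$, and $\mathrm{tw}$ and $\mathrm{pw}$ for treewidth and pathwidth. The graph without vertices has treewidth zero.

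**Definition 1.** *An* extended formulation *of a polytope $P$ is a system of linear equations and inequalities whose solution set projects onto $P$. Its* size *is its number of inequalities. The least possible size is denoted by $\mathrm{xc}(P)$.*

We rely on three known theorems.

**Theorem 1** (Balas [3]). *If $P$ is the convex hull of the union of polytopes $P^1,\dots,P^q$, then $\mathrm{xc}(P)\le q+\sum_j\mathrm{xc}(P^j)$.*

**Theorem 2** (Fomin et al. [10], building on [12]). *For every $\epsilon>0$ there is an $n_\epsilon$ with the following property. If a graph has maximum degree at most four and $n>n_\epsilon$ vertices, of which $n_3$ have degree three and $n_4$ have degree four, then its pathwidth is at most $n_3/6+n_4/3+\epsilon n$.*

A *comparator* $(p,q)$ puts the larger of the coordinates $x_p,x_q$ in position $p$ and the smaller in position $q$.

**Theorem 3** (Ajtai, Komlós and Szemerédi [1]). *For $m\ge2$, some sequence of $O(m\log m)$ comparators sorts every vector in $\mathbb R^m$.*

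The bound of [4], which rests on a decomposition of Chen et al. [6], is the best that we have seen stated for $\mathrm{xc}(\mathrm{VC}_k(G))$. A stronger benchmark is the algorithm of Mölle, Richter and Rossmanith [20], which counts vertex covers in time $1.3803^kn^{O(1)}$ and so accounts for every solution. For weighted vertex cover, branching gives the bases $1.357$ [9] and $1.347$ [23] when the parameter is the weight of the solution, and $1.363$ [23] when it is the size. Our base is below all of these.

Faster algorithms for the decision problem, such as the one with base $1.25284$ in [15], discard feasible solutions and do not directly give formulations. The subexponential algorithms that Kundu et al. [18] derive from algorithms for satisfiability can have no polyhedral counterpart, by [21]. Gaspers [13] recently lowered the coefficient $1/6$ for the pathwidth of cubic graphs and obtained faster exponential algorithms. We do not use that improvement.

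Several of our tools are borrowed. Branching followed by dynamic programming is the method of [9, 10, 20]. Random guessing appears in monotone local search [8] and in randomized branching [7, 17], and Lemma 3 is a form of the analysis used there. Lemma 4 was suggested by the passage to spread families in [2]. Section 3 is a measure-and-conquer argument [11] in the style of [22, 24]. The use of sorting networks in formulations is due to Goemans [14] and was generalized by Kaibel and Pashkovich [16].

## 2. Formulations from Random Cells

This section reduces the problem to graphs of maximum degree five.

**Definition 2.** *A* cell *of $G$ is a pair $(Y,A)$ with $A\subseteq Y\subseteq V$. Its* width *is $\mathrm{tw}(G-Y)$. A set $C$* lies in *the cell if $C\cap Y=A$. A family $\mathcal C$ of vertex covers of $G$ has* cost at most $\mu$ *if there is a random cell $(Y,A)$ such that*

$$\mathbb E\left[\mathbf 1_{\{C\cap Y=A\}}\,2^{-\mathrm{tw}(G-Y)}\right]\ge 2^{-\mu}\qquad\text{for every } C\in\mathcal C.$$

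*The cost of $G$ is the cost of the family of all its vertex covers.*

Taking $Y=\emptyset$ shows that $G$ has cost at most $\mathrm{tw}(G)$. The empty family has cost at most $\mu$ for every $\mu$.

The first lemma is a standard consequence of dynamic programming [19]. We include the argument because of the cardinality constraint.

**Lemma 1.** *The convex hull of the vertex covers of size $k$ that lie in a cell of width $t$ has an extended formulation of size $O(2^tn^4)$.*

*Proof.* Assume that some such cover lies in the cell $(Y,A)$. Take a rooted tree decomposition of $G-Y$ of width $t$ with $O(n)$ nodes, each having at most two children. Assign each vertex of $G-Y$ to one node whose bag contains it.

A *label* of a node consists of a subset $T$ of its bag, together with a count in $\{0,\dots,n\}$ for the node and one for each child. We impose three conditions:

1. $T$ covers the edges inside the bag and contains every neighbor of $Y\setminus A$ in the bag.
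2. The count of the node is the sum of the counts of its children and the number of vertices of $T$ assigned to the node.
3. The count of the root is $k-|A|$.

Labels of a parent and a child *agree* if their subsets coincide on the common vertices of the two bags and they give the child the same count. The covers in question correspond to the choices of one label per node that agree along every tree edge.

Introduce a nonnegative variable for each of the $O(2^tn^4)$ labels. Require that the variables of each node form a probability distribution, and that adjacent nodes induce the same distribution on their shared data. Sampling from the root downwards shows that every solution is the vector of marginals of a distribution on agreeing choices. Let $x_u$ be the total value of the labels with $u\in T$ at the node to which $u$ is assigned, and fix the coordinates in $Y$ according to $A$. This gives the formulation. $\square$

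**Lemma 2.** *If the vertex covers of size $k$ have cost at most $\mu$, then $\mathrm{xc}(\mathrm{VC}_k(G))=O(2^\mu n^7)$.*

*Proof.* For each such cover $C$ there is a $t\in\{0,\dots,n-1\}$ such that, with probability at least $2^{t-\mu}/n$, the random cell has width $t$ and $C$ lies in it. In particular, $2^t\le n2^\mu$.

For every $t\in\{0,\dots,n-1\}$ with $2^t\le n2^\mu$, draw $\lceil n^22^{\mu-t}\rceil\le 2n^22^{\mu-t}$ cells independently and keep those of width $t$. A given cover lies in no kept cell with probability at most $e^{-n}$. There are at most $2^n$ covers, so in some outcome each of them lies in a kept cell. Theorem 1 and Lemma 1 give a formulation of size $\sum_t 2n^22^{\mu-t}\cdot O(2^tn^4)=O(2^\mu n^7)$. $\square$

Costs are bounded recursively, by guessing one cell from a list.

**Lemma 3.** *Let $\mathcal C$ be a family of vertex covers of $G$. Let $(Y_1,A_1),\dots,(Y_r,A_r)$ be cells, where $r\ge1$, and let $g_1,\dots,g_r$ be real numbers, called* gains. *Suppose that*

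1. *every $C\in\mathcal C$ lies in at least $Z:=\sum_j2^{-g_j}$ of the cells; and*
2. *for every $j$, the family $\{C\setminus Y_j\mid C\in\mathcal C,\ C\cap Y_j=A_j\}$ has cost at most $\mu-g_j$ in $G-Y_j$.*

*Then $\mathcal C$ has cost at most $\mu$.*

*Proof.* Choose $j$ with probability $2^{-g_j}/Z$. Draw the random cell $(Y,A)$ of $G-Y_j$ given by the second condition, and return $(Y_j\cup Y,A_j\cup A)$. Each listed cell in which $C$ lies contributes at least $(2^{-g_j}/Z)\,2^{g_j-\mu}=2^{-\mu}/Z$ to the expectation in Definition 2. There are at least $Z$ such cells. $\square$

The next lemma turns a bound in terms of degrees into a bound in terms of $k$.

**Lemma 4.** *Let $c>1$ satisfy $c^{-1}+c^{-6}\le1$, and put $\gamma=\log c$. Suppose that, for a constant $\kappa$, every graph of maximum degree at most five has cost at most*

$$\kappa+\gamma\sum_{v}\left(1-c^{-d(v)}\right).$$

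*Then, in every graph, the vertex covers of size at most $k$ have cost at most $\kappa+\gamma k$.*

*Proof.* We use induction on the number of vertices. We may assume $k\ge0$, since otherwise the family is empty. If a cover of size at most $k$ contains a nonempty set $X$, then deleting $X$ leaves a cover of $G-X$ of size at most $k-|X|$. By induction, the cell $(X,X)$ can therefore be used in Lemma 3 with gain $\gamma|X|$.

If some vertex $v$ has degree at least six, use the two sets $\{v\}$ and $N_G(v)$. Every cover contains one of them, and $c^{-1}+c^{-d(v)}\le1$.

Now let the maximum degree be at most five, and let $U$ be the set of non-isolated vertices. If $\sum_{v\in U}(1-c^{-d(v)})\le k$, the hypothesis gives the claim. Otherwise $U\neq\emptyset$, and we use the list of sets $N_G(v)$ for $v\in U$. A cover $C$ of size at most $k$ contains $N_G(v)$ for every $v\in U\setminus C$. The number of these vertices is at least

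$$|U|-k>\sum_{v\in U}c^{-d(v)},$$

so Lemma 3 applies. $\square$

## 3. Graphs of Maximum Degree Five

We now establish the hypothesis of Lemma 4 for $c=1.2997$. The plan is to branch on vertices of degree five, then on vertices of degree four, and finally to apply Theorem 2. We cannot remove vertices of small degree from $G$ without losing solutions. We therefore remove them from an auxiliary hypergraph, which serves only to select branching vertices and to bound the treewidth.

We consider hypergraphs $H$ whose hyperedges are *pairs* and *triples*, with repetitions allowed. Each pair is marked *hard* or *soft*. The degree of a vertex $u$ is the number of hyperedges containing it, and $s(u)$ is the number of these that are not hard pairs. Let $H^*$ be the graph on $V(H)$ in which two vertices are adjacent if they share a hyperedge.

**Definition 3.** *Such a hypergraph $H$ is a* sketch *of $G$ if $V(H)\subseteq V(G)$, every hard pair is an edge of $G$, and*

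$$\mathrm{tw}(G-Y)\le\max\{3,\mathrm{tw}(H^*-Y)\}\qquad\text{for all } Y\subseteq V(G).$$

The graph $G$, with all edges hard, is a sketch of itself. To form $H-Y$, delete the vertices of $Y$ and discard every hyperedge left with fewer than two vertices. A triple left with two vertices becomes a soft pair. Then $H-Y$ is a sketch of $G-Y$. A sketch also remains a sketch when a hard pair is made soft.

We use four reductions.

- **(R1)** If $u$ has degree at most one, replace $H$ by $H-u$.
- **(R2)** Discard a pair that is contained in another hyperedge.
- **(R3)** Let $u$ have degree two and lie in a pair $\{u,a\}$ and in a hyperedge $f$ with $a\notin f$. Remove $u$ and the pair, and replace $u$ by $a$ in $f$. If the new hyperedge is a pair, it is soft.
- **(R4)** Replace three pairs that form a triangle by one triple.

Each reduction produces a sketch of the same graph $G$. Indeed, (R2) and (R4) do not change $H^*$. Rules (R1) and (R3) remove a vertex with at most three neighbors, and these form a clique afterwards. In a tree decomposition of the new graph, minus any set $Y$, that vertex can be restored in a bag of size at most four. No reduction increases a degree, and each decreases the *order* of $H$, by which we mean its number of vertices plus hyperedges.

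Call $H$ *reduced* if none of (R1)–(R3) applies. In a reduced sketch, no pair is contained in another hyperedge, both ends of every pair have degree at least three, and every vertex of degree less than three lies in exactly two triples.

**Lemma 5.** *There is an absolute constant $\kappa$ with the following property. Let $H$ be a reduced sketch of $G$ of maximum degree at most four, with $n_3$ vertices of degree three, $n_4$ vertices of degree four, and $\tau$ triples. Then*

$$\mathrm{tw}(G)\le\kappa+0.167\,(n_3+2n_4+\tau).$$

*Proof.* Put $M=n_3+2n_4+\tau$. Form a simple graph $I$ by keeping the pairs as edges and replacing each triple by a new node adjacent to its three vertices. At most $3\tau/2$ vertices have degree two, so $I$ has at most $5M/2$ nodes. Theorem 2 with $\epsilon=1/7500$ gives $\mathrm{pw}(I)\le0.167M+n_\epsilon$.

Take a path decomposition of this width. After repeating bags, we can assign distinct bags to the edges at the new nodes, so that each edge lies inside its bag. Consider a triple $f=\{u_1,u_2,u_3\}$ whose three edges are assigned bags $j_1<j_2<j_3$, respectively. The node $f$ occurs in all bags from $j_1$ to $j_3$. Delete it from the decomposition, add $u_1$ to bags $j_1,\dots,j_2$, and add $u_3$ to bags $j_2,\dots,j_3$. Bag $j_2$ now contains the whole triple, and each vertex still occupies an interval of bags.

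Do this for all triples. The middle indices $j_2$ are distinct, so each bag grows by at most one. Hence $\mathrm{pw}(H^*)\le\mathrm{pw}(I)+1$, and $\kappa=n_\epsilon+3$ suffices. $\square$

We fix this $\kappa$ from now on. We measure sketches by two weights, $w_4$ and $w_5$. Each is a sum over vertices and hyperedges, with the terms in Table 1, where

$$(a_0,a_1,a_2,a_3,a_4)=(236,263,290,317,334).$$

| Object | $w_4$ | $w_5$ |
|---|---|---|
| vertex of degree five | not defined | $276$ |
| vertex $u$ of degree four | $a_{s(u)}$ | $236$ |
| vertex of degree three | $171$ | $173$ |
| vertex $u$ of degree two | $27\,(2-s(u))$ | $105$ if $s(u)=0$, otherwise $0$ |
| vertex of degree at most one | $0$ | $0$ |
| hard pair | $0$ | $0$ |
| soft pair | $0$ | $105$ |
| triple | $167$ | $250$ |

*Table 1. The two weights.*

Deleting vertices or discarding hyperedges increases no term of either weight. In particular, (R1) and (R2) increase neither weight.

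To *branch on* a vertex $v$, let $N$ be the set of vertices joined to $v$ by hard pairs. Every vertex cover lies in one of two cells:

- the *in-branch* $(\{v\},\{v\})$, which deletes $S=\{v\}$;
- the *out-branch* $(N\cup\{v\},N)$, which deletes $S=N\cup\{v\}$.

Call a vector $(x,y)$ *good* if

$$\varphi(x,y):=2^{-x/1000}+2^{-y/1000}\le1.$$

In the inductions below, Lemma 3 applies as soon as the weight losses in the two branches form a good vector. The gains are the losses divided by $1000$. Since $\varphi$ is convex and decreasing, every vector that dominates a convex combination of good vectors is good.

**Proposition 1.** *If $G$ has a sketch $H$ of maximum degree at most four, then $G$ has cost at most $\kappa+w_4(H)/1000$.*

*Proof.* We use induction on the order of $H$.

*Reductions.* In (R3), the value of $s$ increases only at the other ends of the hard pairs at $u$, by one for each pair. Each increase adds at most $27$ to the weight, which the removal of $u$ pays for. So we may assume that $H$ is reduced. Then (R4) lowers the degrees of three vertices of degree at least three. This saves at least $3\cdot65>167$, so we may also assume that no three pairs form a triangle.

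If every vertex of degree four has $s=4$, then $w_4(H)\ge167(n_3+2n_4+\tau)$, and Lemma 5 finishes the proof. Otherwise, choose a vertex $v$ of degree four that minimizes $i:=s(v)$, and branch on it. Thus $i\le3$ and $|N|=4-i$. We use the constants in Table 2.

| $i$ | $a_i$ | $\epsilon_i$ | $h_i$ | $p_i$ | $q_i$ |
|---|---|---|---|---|---|
| 0 | 236 | 27 | 65 | 55 | 59 |
| 1 | 263 | 27 | 92 | 55 | 87 |
| 2 | 290 | 27 | 117 | 83 | 118 |
| 3 | 317 | 17 | 137 | 137 | 146 |

*Table 2. Here $\epsilon_i=\max_{j\ge i}(a_{j+1}-a_j)$ and $h_i=\min\{a_i-171,\ 171-2\epsilon_i\}$.*

*Accounting.* In each branch we pass to $H-S$ and then make soft every hard pair that has an end of degree two. Afterwards, vertices of degree two weigh nothing. A vertex that still has degree four has $s\ge i$, so each pair made soft at it raises its weight by at most $\epsilon_i$. We charge this increase to the end of degree two. A vertex of degree two is thus charged at most $\epsilon_i$ for each hard pair joining it to a vertex of degree four, and at most $2\epsilon_i$ in total.

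With this accounting, no object gains weight. Every triple meeting $S$ loses $167$. A vertex outside $S$ that is joined to $S$ by $t$ pairs loses at least the following amount:

$$
\begin{array}{l|ccc}
 & t=1 & t=2 & t\ge3\\ \hline
\text{degree three} & 171-2\epsilon_i & 171 & 171\\
\text{degree four} & a_i-171 & a_i-2\epsilon_i & a_i
\end{array}
\tag{1}
$$

*The vertex $v$ and its soft pairs and triples.* A triple at $v$ contains no vertex of $N$, because $H$ is reduced. The other end of a soft pair at $v$ is not in $N$. It is also not joined to $N$ by a pair, because there are no triangles. Hence that end has $t=1$ in both branches and loses at least $h_i$. Since $h_i\le167$, these objects and $v$ together lose at least $a_i+ih_i$ in each branch.

*The vertices of $N$.* Let $u\in N$. Every hyperedge at $u$ other than $\{u,v\}$ is a pair leaving $N\cup\{v\}$ or a triple avoiding $v$. In the out-branch, divide the loss of each outside vertex joined to $N$ equally among the pairs joining it to $N$. Divide the loss of each triple meeting $N$ equally among its vertices in $N$.

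Each loss is divided into at most $4-i$ shares, and into at most three for a triple or a vertex of degree three. By (1), every share is at least $p_i$, and every share from a vertex of degree four is at least $q_i$.

If $u$ has degree four, it therefore contributes at least

$$(a_i-171,\ a_i+3p_i)$$

to the losses in the in-branch and the out-branch. If $u$ has degree three, let $m\in\{0,1,2\}$ be the number of hard pairs joining $u$ to vertices of degree four other than $v$. Then $u$ contributes at least

$$\bigl(171-m\epsilon_i,\ 171+mq_i+(2-m)p_i\bigr).$$

The vector for $m=1$ is the average of those for $m=0$ and $m=2$.

Consequently, the vector of total losses dominates a convex combination of three vectors. Each is obtained by multiplying one of these contributions by $4-i$ and adding $a_i+ih_i$ to both coordinates. Table 3 lists these vectors, and all of them are good. Lemma 3 and the induction hypothesis complete the proof. $\square$

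| $i$ | degree four | $\varphi$ | degree three, $m=2$ | $\varphi$ | degree three, $m=0$ | $\varphi$ |
|---|---|---|---|---|---|---|
| 0 | $(496,1840)$ | 0.989 | $(704,1392)$ | 0.995 | $(920,1360)$ | 0.919 |
| 1 | $(631,1639)$ | 0.967 | $(706,1390)$ | 0.995 | $(868,1198)$ | 0.984 |
| 2 | $(762,1602)$ | 0.920 | $(758,1338)$ | 0.987 | $(866,1198)$ | 0.985 |
| 3 | $(874,1456)$ | 0.911 | $(865,1191)$ | 0.988 | $(899,1173)$ | 0.980 |

*Table 3. Branching on a vertex of degree four. Values of $\varphi$ are rounded up.*

For degree five, we cannot afford to remove all triangles. Instead, we use a second guessing rule to handle cliques of size four, and then bound the number of triangles at the branching vertex.

**Proposition 2.** *If $G$ has a sketch $H$ of maximum degree at most five, then $G$ has cost at most $\kappa+w_5(H)/1000$.*

*Proof.* Again we use induction on the order of $H$.

*Reductions.* Rule (R3) does not increase $w_5$. If both hyperedges at $u$ are hard pairs, the weight of $u$ pays for the new soft pair. Otherwise, one of the old hyperedges pays for the new one. No other vertex gains weight. So we may assume that $H$ is reduced.

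Suppose that a triangle of pairs contains a vertex of degree three. Under (R4), that vertex loses all of its weight $173$, and the other two lose at least $40$ each. As $253\ge250$, we may assume that there is no such triangle.

If $H$ has no vertex of degree five, then $w_4(H)\le w_5(H)$. To see this, note that vertices of degree two weigh nothing in a reduced sketch, and that

$$171\le173,\qquad a_s\le236+27s,\qquad 2\cdot27\le105,\qquad 167+3\cdot27\le250.$$

Proposition 1 then applies. So let $v$ have degree five, and let $N$ be its set of hard neighbors.

Table 1 gives two facts about deleting a set $S$.

- **(a)** A vertex outside $S$ that is joined to $S$ by $t$ pairs loses at least $40t$. Here we use that the ends of pairs have degree at least three.
- **(b)** A triple loses $145$ if it has one vertex in $S$, and $250$ if it has more. This is at least $40$ for each of its vertices in $S$.

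*Case 1: $v$ belongs to a clique of four vertices whose six pairs are all hard.* All four vertices have degree at least four, since they lie in triangles. By (a) and (b), deleting $v$ saves at least $276+5\cdot40=476$. Deleting any one of the other three saves at least $236+4\cdot40=396$. Every vertex cover contains at least three of the four vertices, and

$$2^{-0.476}+3\cdot2^{-0.396}<2.999.$$

So Lemma 3 applies to the four cells $(\{u\},\{u\})$, with $u$ in the clique.

*Case 2: there is no such clique.* We branch on $v$. In both branches, $v$ loses $276$. A soft pair at $v$ has its other end outside $N$, and it accounts for a loss of at least $105+40=145$. A triple at $v$ avoids $N$ and also loses $145$. In the in-branch, a vertex of $N$ of degree five, four or three loses at least $40$, $63$ or $68$, respectively.

In the out-branch, each $u\in N$ loses all of its weight. We also credit $u$ with $40$ for each hyperedge at $u$ that is neither $\{u,v\}$ nor a hard pair inside $N$. Fact (a) pays for the pairs leaving $N\cup\{v\}$. Fact (b) pays for the triples, none of which contains $v$. A soft pair inside $N$ pays for both of its ends, since $105\ge80$.

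It remains to count the hard pairs inside $N$. Each forms a triangle with $v$, so its ends are among the $m\le5$ vertices of $N$ of degree at least four. By the assumption of Case 2, these pairs form a triangle-free graph. Mantel's theorem bounds their number by $\lfloor m^2/4\rfloor\le6m/5$.

We may thus credit every $u\in N$ with $40$ for *all* hyperedges at $u$ other than $\{u,v\}$, provided that we subtract $80\cdot6/5=96$ at each of these $m$ vertices. The contributions to the out-branch for degrees five, four and three become

$$276+160-96=340,\qquad 236+120-96=260,\qquad 173+80=253.$$

Table 4 lists the contribution of each kind of hyperedge at $v$. The vector of total losses dominates the average of five vectors from its third column, and all of these are good. Lemma 3 and the induction hypothesis complete the proof. $\square$

| Hyperedge at $v$ | Contribution | $(276,276)+5\cdot$ contribution | $\varphi$ |
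|---|---|---|---|
| hard pair to degree five | $(40,340)$ | $(476,1976)$ | 0.9732 |
| hard pair to degree four | $(63,260)$ | $(591,1576)$ | 0.9993 |
| hard pair to degree three | $(68,253)$ | $(616,1541)$ | 0.9962 |
| soft pair or triple | $(145,145)$ | $(1001,1001)$ | 0.9994 |

*Table 4. Branching on a vertex of degree five. Values of $\varphi$ are rounded up.*

## 4. Improved FPT Formulations for Vertex Cover

We first combine the two previous sections.

**Proposition 3.** *For every graph $G$ with $n\ge1$ vertices and every $k\ge0$,*

$$\mathrm{xc}(\mathrm{VC}_k(G))=O(1.2997^k\,n^7).$$

*Proof.* Let $c=1.2997$ and $\gamma=\log c$. Then $c^{-1}+c^{-6}<0.977$. Regard a graph of maximum degree at most five as a sketch of itself. Its vertices of degree at most one have $w_5$-weight zero, and the others compare as follows, with the last row rounded down:

$$
\begin{array}{l|cccc}
\text{degree } d & 2&3&4&5\\ \hline
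w_5\text{-weight}/1000 & 0.105&0.173&0.236&0.276\\
\gamma(1-c^{-d}) & 0.154&0.205&0.245&0.2762
\end{array}
$$

Proposition 2 therefore gives the hypothesis of Lemma 4. Hence, in every graph, the vertex covers of size $k$ have cost at most $\kappa+\gamma k$. Apply Lemma 2. $\square$

To separate $n$ from the exponential term, we use Buss's kernel [5]. The vertices outside the kernel are restored by the sorting network construction of [14, 16].

**Lemma 6.** *Let $k\ge2$, and let $G$ be an $n$-vertex graph that has a vertex cover of size $k$. There are a graph $G'$ with at most $k^2+2k$ vertices and an integer $0\le k'\le k$ such that*

$$\mathrm{xc}(\mathrm{VC}_k(G))\le\mathrm{xc}(\mathrm{VC}_{k'}(G'))+O(n\log k).$$

*Proof.* The set $F$ of vertices of degree greater than $k$ is contained in every vertex cover of size $k$. Let $Z$ be the set of isolated vertices of $G-F$. The graph $G-F$ has maximum degree at most $k$ and a vertex cover of size at most $k$, so it has at most $k^2+k$ vertices outside $Z$. Also, $\mathrm{VC}_k(G)$ is invariant under permutations of the coordinates in $Z$.

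Choose $Z_0\subseteq Z$ with $|Z_0|=\min\{k,|Z|\}$. Put $G'=G-F-(Z\setminus Z_0)$ and $k'=k-|F|$. Let $P$ be the convex hull of the vertex covers of $G$ of size $k$ that avoid $Z\setminus Z_0$. Then $P$ is $\mathrm{VC}_{k'}(G')$ with some constant coordinates appended.

Split $Z\setminus Z_0$ into at most $\lceil n/k\rceil$ blocks of size at most $k$. For each block in turn, use Theorem 3 to sort the coordinates in the union of the block and $Z_0$, moving the largest values to $Z_0$. This takes $L=O(n\log k)$ comparators in total. A vertex cover of size $k$ has at most $k$ vertices in $Z$, so this sequence maps its characteristic vector into $P$.

Introduce vectors $x=x^0,x^1,\dots,x^L$ and require $x^L\in P$. If the $\ell$th comparator is $(p,q)$, require

$$x^{\ell-1}_p+x^{\ell-1}_q=x^\ell_p+x^\ell_q,\qquad x^\ell_q\le x^{\ell-1}_p\le x^\ell_p,\qquad x^{\ell-1}_r=x^\ell_r\quad(r\ne p,q).$$

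This adds $2L$ inequalities to a formulation of $P$.

Every vertex of $\mathrm{VC}_k(G)$ extends to a solution, by running the comparators. Conversely, in any solution, $x^{\ell-1}$ is a convex combination of $x^\ell$ and the vector obtained from $x^\ell$ by exchanging two coordinates in $Z$. Since $x^L\in P\subseteq\mathrm{VC}_k(G)$, backward induction gives $x\in\mathrm{VC}_k(G)$. $\square$

**Theorem 4.** *For every $n$-vertex graph $G$ and every integer $k\ge2$, the polytope $\mathrm{VC}_k(G)$ has an extended formulation of size $O(1.3^k+n\log k)$.*

*Proof.* We may assume that the polytope is nonempty. With $G'$ and $k'$ as in Lemma 6,

$$
\begin{aligned}
\mathrm{xc}(\mathrm{VC}_k(G))&\le\mathrm{xc}(\mathrm{VC}_{k'}(G'))+O(n\log k)\\
&=O\bigl(1.2997^k(k^2+2k)^7+n\log k\bigr)\\
&=O(1.3^k+n\log k).
\end{aligned}
$$

The second line is Proposition 3, unless $G'$ has no vertices, in which case it is immediate. $\square$

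## 5. Conclusion

We have lowered the bound on the extension complexity of the $k$-vertex cover polytope from $O(1.47^k+kn)$ to $O(1.3^k+n\log k)$. By complementing the variables, the same bound holds for the convex hull of the independent sets of size $n-k$. The result is asymptotic, and its hidden constant is very large.

We do not expect $1.3$ to be the optimal base. In our proof, the tight constraints arise at vertices of degree five. Any improvement of Proposition 2 can be passed through Lemma 4 as long as $c^{-1}+c^{-6}\le1$, that is, down to a base of about $1.2852$. A smaller base would require handling vertices of degree six as well. The lower bound of [21] shows that the optimal base exceeds one, but it is far from determined.

A smaller gap remains in the additive term. For a graph without edges and $1\le k<n$, the polytope has dimension $n-1$, so $\Omega(n)$ inequalities are necessary. We do not know whether $n\log k$ can be replaced by $n$.
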